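\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathfrak{F}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\Db}{\overline D}
\newcommand{\Dh}{\widehat D}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal Loss Allocation up to Collapse:\\ Integrable Initial Laws, Nonlinear Losses, and Finite Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Yan showed that a planner who must distribute default losses among surviving banks does best by charging the richest. They assume Brownian reserves, linear losses, and a compactly supported initial law whose mean exceeds the largest possible loss. We remove the conditions on the support and on the size of the mean. We also allow a driftless diffusion with uniformly positive $C_b^\infty$ volatility, and any smooth loss function $\Gamma$ with $\Gamma(0)=0$ and $\Gamma'>0$. Every integrable initial law without an atom at zero has a lifetime $T_*$ such that the losses can be funded on $[0,T]$ if and only if $T<T_*$. The lifetime is finite exactly when the initial mean is below $\Gamma(1)$. Before $T_*$, reflection at a single boundary, smooth at positive times, is the unique optimizer for every non-constant, non-decreasing concave payoff. For $T<T_*$ we also bound the time-discretization error, and we prove that with $N$ independently driven banks the cutoff rule is optimal among all adapted policies, up to an error of order $N^{-1/2}$ plus the error in the initial data.
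\end{abstract}

\section{Introduction}

\subsection{The problem and main results}
In a closed financial system, the loss caused by a default has to be paid by the banks that are still solvent. The choice of who pays affects later defaults, and hence later losses. Guo and Yan~\cite{GY} formulated this choice as a singular mean-field control problem. They solved it for systems with more than enough capital to pay for the default of every bank. This paper solves it for every finite amount of capital, including the case in which the reserves run out.

The reserve of a representative bank is
\begin{equation}\label{eq:state}
X_t=X_0+W_t-L_t\ge0,\qquad W_t=\int_0^t\sigma(X_s)\bone_{\{X_s>0\}}\,dB_s .
\end{equation}
Here $B$ is a Brownian motion, $X_0$ has law $\mu_0$, and the allocation $L$ is adapted, non-decreasing and c\`adl\`ag, with $L_0=0$. Since $X$ is a non-negative supermartingale, zero is absorbing. The allocation is \emph{admissible on $[0,T]$} if
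\begin{equation}\label{eq:balance}
\EE[L_t]=\Gamma\bigl(\PP[X_t=0]\bigr),\qquad 0\le t\le T.
\end{equation}
Let $\cF$ be the set of finite, non-decreasing, concave functions on $[0,\infty)$. It contains the survival indicator $\bone_{(0,\infty)}$. For $f\in\cF$ put $|f|:=f(1)-f(0)$, and let $V_f$ be the supremum of $\EE[f(X_T)]$ over admissible allocations. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The volatility satisfies $\sigma\in C_b^\infty([0,\infty))$ and $\inf\sigma>0$. The loss function satisfies $\Gamma\in C^\infty([0,1])$, $\Gamma(0)=0$ and $0<\gamma_-\le\Gamma'\le\gamma_+$. The law $\mu_0$ is carried by $(0,\infty)$ and has finite mean $m_0$.
\end{assumption}

The main theorem of \cite{GY} concerns $\sigma\equiv1$, $\Gamma(q)=\alpha q$, compactly supported $\mu_0$, and $m_0>\alpha$. Its Section~6 leaves open the continuous-time theory for nonlinear losses, that for state-dependent volatility, and the passage from finitely many banks to the limit. We treat these three questions together.

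\paragraph{Optimal allocation up to collapse.}
Theorem~\ref{thm:main} produces a lifetime $T_*\in(0,\infty]$ such that admissible allocations exist on $[0,T]$ precisely when $T<T_*$, and
\[
T_*=\infty\quad\Longleftrightarrow\quad m_0\ge\Gamma(1).
\]
For $T<T_*$, downward reflection at a deterministic boundary $\Lambda$ is optimal for all $f\in\cF$, and it is the only optimizer if $f$ is not constant. The boundary depends on neither $T$ nor $f$. If $m_0<\Gamma(1)$, the mean reserve tends to zero as $t\uparrow T_*$, although the fraction of solvent banks tends to $1-\Gamma^{-1}(m_0)>0$.

The theorem also quantifies the convergence in \cite[Theorem~3.1]{GY}. If losses are settled only at multiples of $\Delta$, the corresponding value satisfies $0\le V_f^\Delta-V_f\le C|f|\,\omega(\Delta)$ for $T<T_*$. The modulus $\omega$, defined in \eqref{eq:omega}, involves only the uncontrolled diffusion. It is $O(\Delta)$ when $\mu_0$ is supported away from zero.

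\paragraph{The free boundary.}
Write $a:=\sigma^2/2$, let $q_t$ be the optimal default probability, and let $u(t,\cdot)$ be the density of the solvent banks. Even for unbounded initial data, $\Lambda$ is finite and smooth on $(0,T_*)$, and
\begin{equation}\label{eq:FBP}
\begin{aligned}
\partial_tu&=\partial_{xx}(au)\quad\text{for }0<x<\Lambda_t,&\qquad u(t,0)&=0,\\
\partial_x(au)(t,\Lambda_t)&=-\dot\Lambda_t\,u(t,\Lambda_t),&\qquad
(au)(t,\Lambda_t)&=\Gamma'(q_t)\,\partial_x(au)(t,0)
\end{aligned}
\end{equation}
holds classically there (Theorem~\ref{thm:smooth}). No other continuous positive boundary gives an admissible reflection (Proposition~\ref{prop:boundary}).

\paragraph{Finitely many banks.}
Theorem~\ref{thm:N} concerns $N$ banks with independent noises and a horizon $T<T_*$. Let $\varepsilon_N$ be $N^{-1/2}$ plus the distance, specified in \eqref{eq:epsN}, between the initial empirical law and $\mu_0$. No adapted policy earns more than $V_f+C|f|\varepsilon_N$. Capping the largest reserves after each default earns at least $V_f-C|f|\varepsilon_N$. Under this rule the default fraction converges at rate $\varepsilon_N$, and the collected capital concentrates on the graph of $\Lambda$.

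\medskip
The construction in \cite{GY} extracts a limit of the discrete cutoff levels, using the margin $m_0-\alpha$ to keep them away from zero. We work instead with the truncated moments $\EE[X_t\wedge x]$, whose discrete approximations are monotone whether or not the system collapses. One weighted comparison estimate, Lemma~\ref{lem:compare}, controls the feedback from defaults to losses. It gives both the discretization bound and the finite-population bounds. The boundary is recovered afterwards from the quantile function, and the optimal process is constructed last.

\paragraph{Organization of the paper.}
Section~\ref{sec:discrete} contains the discrete estimates. Section~\ref{sec:limit} states the main theorem and builds the limiting flow. Section~\ref{sec:FB} proves regularity, and Section~\ref{sec:control} completes the proof of the main theorem. Section~\ref{sec:N} treats finite populations, and Section~\ref{sec:further} lists what remains open. Standard facts on the uncontrolled diffusion are in the Appendix.

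\subsection{Related literature}

\paragraph{Loss allocation and default contagion.}
The closest work is \cite{GY}, and we use several of its ideas. The discrete cutoff scheme, its order property and the obstacle structure of the limit come from there; that paper also notes that the discrete comparison extends to general $\sigma$ and $\Gamma$. Our weight in Lemma~\ref{lem:compare} is a global counterpart of the barrier in its Theorem~4.20. Our lower density bound, verification step and uniqueness argument for the control adapt its Lemma~4.24, Lemma~4.2 and Theorem~5.4. When losses are shared equally, the feedback can cause blow-ups \cite{HLS,DNS}, and bailouts in that setting are studied in \cite{CRR}. A static water-filling rule for a related allocation problem appears in \cite{CHMN}.

\paragraph{Free boundaries and inverse first-passage problems.}
Monotone splitting schemes for free boundaries are developed in \cite{CDGP}. If the cumulative loss is prescribed, the tail function $\PP[X_t>x]$ solves a problem of inverse first-passage type. Ekstr\"om and Janson~\cite{EJ} study such problems by stopping a time-reversed Brownian motion, and we use the same device. The hodograph--Legendre method goes back to Kinderlehrer and Nirenberg~\cite{KN}. Chen, Chadam and Saunders~\cite{CCS} applied hodograph transformations to inverse first-passage boundaries. In \cite{EJ,CCS} the boundary flux is given, whereas here it is determined by the defaults at the opposite endpoint.

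\paragraph{Controlled particles with absorption.}
Tang and Tsai~\cite{TT} proved asymptotic optimality of a rank-based rule in Aldous' ``Up the River'' problem. There a fixed budget of drift is distributed. Here the amount to be distributed is generated by the absorptions themselves.

\section{Estimates for the Discrete Cutoff Scheme}\label{sec:discrete}

Constants $c,C>0$ may depend on $\sigma,\Gamma,\mu_0$, on the time interval, and on the level $r$ when one has been fixed. They never depend on $\Delta$, $N$, $f$ or the control.

\subsection{Controls and truncated moments}
The filtered probability space is part of the control. Unlike \cite{GY}, we allow a jump of $L$ to bring a bank exactly to zero. The optimizer will be continuous, so the results also hold for the smaller class used there. An allocation is \emph{$\Delta$-admissible} if it is constant between the grid times $t_k=k\Delta$ and satisfies \eqref{eq:balance} at those times. The supremum of $\EE[f(X_T)]$ over such allocations is $V_f^\Delta$.

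For a law $\nu$ on $[0,\infty)$ with finite mean $m_\nu$, set
\[
q_\nu:=\nu(\{0\}),\qquad D_\nu(x):=\int(y\wedge x)\,\nu(dy),\qquad \Db_\nu(x):=\frac{D_\nu(x)}{x\wedge1}.
\]
The function $D_\nu$ is concave, with right derivative $\nu((x,\infty))$. Thus $\Db_\nu$ extends continuously to $[0,\infty]$, with values $1-q_\nu$ at $0$ and $m_\nu$ at $\infty$. Every $f\in\cF$ is $f(0)$ plus a positive mixture of $\bone_{(0,\infty)}$, the identity, and the functions $y\mapsto y\wedge x$. Hence there is a measure $\pi_f\ge0$ on $[0,\infty]$, of mass $|f|$, with
\begin{equation}\label{eq:mix}
\langle\nu,f\rangle=f(0)+\int_{[0,\infty]}\Db_\nu\,d\pi_f .
\end{equation}
If $\nu$ is supported in $[0,b]$, then for any law $\nu'$,
\begin{equation}\label{eq:tail}
D_{\nu'}(b)-D_\nu(b)\le D_{\nu'}(x)-D_\nu(x)\le m_{\nu'}-m_\nu,\qquad x\ge b.
\end{equation}

Let $Y$ solve \eqref{eq:state} with $L=0$, and let $P_t$ be its semigroup. Define
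\[
G(t,y,x):=\EE_y[Y_t\wedge x],\qquad K(t,y,x):=\PP_x[Y_t>y],\qquad Q(t,y):=\PP_y[Y_t=0].
\]
By Lemma~\ref{lem:free}, $G$ is symmetric in $(y,x)$. Therefore $\partial_yG=K$, and $P_tD_\nu$ is the truncated moment of $Y_t$ when $Y_0\sim\nu$. By Jensen's inequality it is non-increasing in $t$. Put $q^0_t:=\langle\mu_0,Q(t,\cdot)\rangle$ and
\begin{equation}\label{eq:omega}
\omega(\delta):=\delta+\sup_{t\ge0}\,(q^0_{t+\delta}-q^0_t).
\end{equation}
Since $q^0$ is continuous, bounded and monotone, $\omega(0+)=0$.

\begin{lemma}\label{lem:ito}
Let $X$ satisfy \eqref{eq:state}, and fix $t,x>0$. On $[0,t]$ the process
\[
s\mapsto G(t-s,X_s,x)-\int_0^sK(t-v,X_v,x)\,dW_v
\]
is non-increasing, and it is constant on intervals where $L$ is constant. In particular the laws $\nu_t$ of $X_t$ satisfy
\begin{equation}\label{eq:sub}
D_{\nu_t}\le P_{t-s}D_{\nu_s},\qquad s\le t.
\end{equation}
\end{lemma}

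\begin{proof}
We have $\partial_tG=a(y)\partial_{yy}G$, $G(t,0,x)=0$ and $0\le\partial_yG\le1$. Apply It\^o's formula on $[0,t)$, and use the continuity of $G$ at time zero for the endpoint. Taking expectations gives \eqref{eq:sub}.
\end{proof}

\subsection{The cutoff flow}
Set $\Theta(q):=(m_0-\Gamma(q))^+$. The flow $(\mu^\Delta_t)_{t\ge0}$ starts from $\mu_0$ and follows the uncontrolled dynamics between grid times. Write $D^\Delta_t,m^\Delta_t,q^\Delta_t$ for its truncated moment, mean and atom at zero. At a grid time $t>0$ we put
\begin{equation}\label{eq:cap}
D^\Delta_t:=D^\Delta_{t-}\wedge\Theta(q^\Delta_{t-}).
\end{equation}
If $\Theta(q^\Delta_{t-})=0$, the flow equals $\delta_0$ from then on. Otherwise \eqref{eq:cap} replaces each reserve $y$ by $y\wedge\kappa_t$, where $D^\Delta_{t-}(\kappa_t)=\Theta(q^\Delta_{t-})$. The atom is then unchanged, and
\begin{equation}\label{eq:level}
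\kappa_t\ge m^\Delta_t=m_0-\Gamma(q^\Delta_t).
\end{equation}
If $m^\Delta_T>0$, these caps define a $\Delta$-admissible allocation on $[0,T]$. Each downward jump of $D^\Delta$ is at most the corresponding jump of the mean, so
\begin{equation}\label{eq:sandwich}
0\le P_{t-s}D^\Delta_s-D^\Delta_t\le m^\Delta_s-m^\Delta_t,\qquad s\le t.
\end{equation}

\begin{lemma}[Dominance]\label{lem:dom}
Let $(\nu_t)_{t\le T}$ start from $\mu_0$, satisfy \eqref{eq:sub}, and satisfy $m_{\nu_t}\le\Theta(q_{\nu_t})$ at the grid times. Then $D_{\nu_t}\le D^\Delta_t$ for $t\le T$. This applies to admissible flows, to $\Delta$-admissible flows, and to $\mu^{\Delta/2}$.
\end{lemma}

\begin{proof}
Suppose the inequality holds at $t_k$, and let $t=t_{k+1}$. By \eqref{eq:sub} it holds on $[t_k,t)$, and $D_{\nu_t}\le D^\Delta_{t-}$. Comparing slopes at zero gives $q_{\nu_t}\ge q^\Delta_{t-}$. Hence also $D_{\nu_t}\le m_{\nu_t}\le\Theta(q^\Delta_{t-})$.
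\end{proof}

\subsection{Continuity and stability}

\begin{lemma}[Modulus of the default curve]\label{lem:mod}
Fix $r,T>0$ and let $s<t\le T$. If every cap before time $t$ is at a level at least $r$, then $q^\Delta_{t-}-q^\Delta_s\le C\omega(t-s)$.
\end{lemma}

\begin{proof}
Extend $Q(v,y)$ by zero for $v<0<y$. For $v<t$,
\[
q^\Delta_v=q^0_v+\sum_{0<t_k<t}\int_{(\kappa_{t_k},\infty)}\bigl[Q(v-t_k,\kappa_{t_k})-Q(v-t_k,y)\bigr]\,\mu^\Delta_{t_k-}(dy).
\]
By Lemma~\ref{lem:free}(iii), the integrand is Lipschitz in $v$ with constant $C(y-\kappa_{t_k})$. The caps remove at most $m_0$ in total, so the sum is Lipschitz with constant $Cm_0$.
\end{proof}

For $r>0$ choose a smooth $w$ with $x\le w(x)\le Cx$ such that $w(x)=x$ on $[0,r/2]$ and $w(x)=(1\vee 2\gamma_+/r)\,x$ on $[r,\infty)$. Since $w''$ is supported in $[r/2,r]$, there is $\lambda\ge0$ with $aw''\le\lambda w$. Thus
\begin{equation}\label{eq:w}
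e^{-\lambda s}w(Y_s)\text{ is a supermartingale},\qquad w'(0)=1,\qquad w\ge2\gamma_+\text{ on }[r,\infty).
\end{equation}

\begin{lemma}[Comparison with feedback]\label{lem:compare}
Let $r,\varepsilon>0$ and $0=s_0<s_1<\dots<s_n\le T$. For $t\le T$ let $e_t\ge0$ be a Borel function on $[0,\infty)$ with $e_t(0)=0$, and put $\partial e_t:=\liminf_{x\downarrow0}e_t(x)/x$. Assume $e_0(x)\le\varepsilon x$. For $t>0$ let $s$ be the last $s_k$ strictly before $t$, and assume that each $x>0$ satisfies one of the following:
\begin{enumerate}
\item[(A)] $e_t(x)\le P_{t-s}e_s(x)$;
\item[(B)] $t\in\{s_1,\dots,s_n\}$, $x\ge r$, and $e_t(x)\le\gamma_+\partial e_t+\varepsilon x$.
\end{enumerate}
Then $e_t(x)\le C\varepsilon x$ for all $t\le T$ and $x\ge0$, with $C$ independent of $n$ and the $s_k$.
\end{lemma}

\begin{proof}
We show $e_t\le2\varepsilon e^{\lambda t}w$ by induction over the intervals. If this holds at $s$, then \eqref{eq:w} gives it at time $t$ for all $x$ of type (A). These include all $x<r$, so $\partial e_t\le2\varepsilon e^{\lambda t}$. For $x$ of type (B) it follows that
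$e_t(x)\le2\gamma_+\varepsilon e^{\lambda t}+\varepsilon x\le2\varepsilon e^{\lambda t}w(x)$.
\end{proof}

\section{The Continuous-Time Limit and Its Lifetime}\label{sec:limit}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there are $T_*\in(0,\infty]$ and a smooth function $\Lambda:(0,T_*)\to(0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] An admissible allocation on $[0,T]$ exists if and only if $T<T_*$. Moreover, $T_*=\infty$ if and only if $m_0\ge\Gamma(1)$.
\item[(ii)] Equation \eqref{eq:state} with
\begin{equation}\label{eq:reflect}
L_t=\sup_{0<s\le t}(X_0+W_s-\Lambda_s)^+
\end{equation}
has a pathwise unique strong solution on $[0,T_*)$. This solution is continuous. For every $T<T_*$ it is admissible and attains $V_f$ for all $f\in\cF$. If $T_*<\infty$, then $\EE[X_t]\to0$ and $\PP[X_t=0]\to\Gamma^{-1}(m_0)<1$ as $t\uparrow T_*$.
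\item[(iii)] If $T<T_*$ and $f\in\cF$ is not constant, every optimal allocation satisfies \eqref{eq:reflect} on $[0,T]$.
\item[(iv)] If $T<T_*$, then $0\le V_f^\Delta-V_f\le C|f|\,\omega(\Delta)$ for all $\Delta>0$ and $f\in\cF$.
\end{enumerate}
\end{theorem}

The rest of this section constructs $T_*$ and the optimal marginal laws. The proof is completed in Section~\ref{sec:control}.

\subsection{The limiting flow}
By Lemma~\ref{lem:dom}, $D^\Delta_t$ decreases along $\Delta=2^{-k}$. Its limit $D_t(x)=D(t,x)$ is concave and non-decreasing in $x$, with $0\le D_t(x)\le x\wedge m_0$. So it is the truncated moment of a law $\mu_t$, whose mean and atom we call $m_t$ and $q_t$. By \eqref{eq:sandwich}, $m^\Delta_t-D^\Delta_t(x)\le m_0-P_tD_0(x)$, and the right side vanishes as $x\to\infty$. Hence $m^\Delta_t\downarrow m_t$ and
\begin{equation}\label{eq:sandwich2}
0\le P_{t-s}D_s-D_t\le m_s-m_t,\qquad s\le t.
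\end{equation}
In particular $D$ and $m$ are non-increasing in time, and $q\ge q^0$. Define
\[
T_*:=\sup\{t:m_t>0\},\qquad \Lambda_t:=\inf\{x:D_t(x)=m_t\}=\sup\operatorname{supp}\mu_t .
\]
For now $\Lambda_t$ may be infinite. Since $D_t(x)\le(1-q_t)x$,
\begin{equation}\label{eq:lower}
\Lambda_t\ge m_t/(1-q_t)\ge m_t,\qquad t<T_*.
\end{equation}

\begin{proposition}\label{prop:flow}
Let $T<T_*$. For $t\le T$, the functions $q,m,D$ are continuous, $m_t=m_0-\Gamma(q_t)$, and for every $\Delta>0$,
\begin{equation}\label{eq:rate}
0\le D^\Delta_t(x)-D_t(x)\le C\omega(\Delta)x,\qquad 0\le m^\Delta_t-m_t\le C\omega(\Delta).
\end{equation}
Moreover, $\partial_tD\le a\partial_{xx}D$ in distributions, with equality on the open set $\Omega:=\{0<t<T_*,\ 0<x<\Lambda_t\}$.
\end{proposition}

\begin{proof}
Put $r:=m_T$. Let $\Delta,\Delta'$ be two meshes whose caps up to time $T$ are at levels at least $r$. By \eqref{eq:level}, all dyadic meshes qualify. Lemma~\ref{lem:mod} gives
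\begin{equation}\label{eq:defect}
0\le m^\Delta_t-m_0+\Gamma(q^\Delta_t)\le C\omega(\Delta),\qquad t\le T.
\end{equation}
Apply Lemma~\ref{lem:compare} to $e:=(D^\Delta-D^{\Delta'})^+$ on the grid of $\Delta'$. Alternative (A) holds unless $t$ is on that grid and $x$ is at or above the cap level. In that case
\[
D^\Delta_t(x)-D^{\Delta'}_t(x)\le m^\Delta_t-m_0+\Gamma(q^{\Delta'}_t)\le\gamma_+(q^{\Delta'}_t-q^\Delta_t)^++C\omega(\Delta).
\]
This is (B), since $\partial e_t=(q^{\Delta'}_t-q^\Delta_t)^+$ and $x\ge r$. Letting $\Delta'\to0$ dyadically, we get $D^\Delta_t(x)-D_t(x)\le C\omega(\Delta)x$.

For dyadic $\Delta$ this gives $0\le q_t-q^\Delta_t\le C\omega(\Delta)$. So $q$ is continuous by Lemma~\ref{lem:mod}, and $m=m_0-\Gamma(q)$ by \eqref{eq:defect}. Continuity of $D$ follows from \eqref{eq:sandwich2}, because each $D_s$ is $1$-Lipschitz. Now Lemma~\ref{lem:dom} applies to $(\mu_t)$ for any mesh. Thus $D^\Delta\ge D$, every mesh qualifies, and \eqref{eq:rate} follows.

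Each $D^\Delta$ solves the equation between grid times and jumps downward, which gives the differential inequality. On a compact subset of $\Omega$, \eqref{eq:rate} gives $D^\Delta<m\le m^\Delta$ for small $\Delta$. There $D^\Delta$ has no jumps, so it solves the equation, and so does its limit.
\end{proof}

\subsection{The lifetime}

\begin{proposition}\label{prop:life}
We have $T_*>0$. If $T_*<\infty$, then $m_t\to0$ as $t\uparrow T_*$, and $\mu_t=\delta_0$ for $t\ge T_*$. Finally, $T_*<\infty$ if and only if $m_0<\Gamma(1)$.
\end{proposition}

\begin{proof}
Suppose $T_*<\infty$. Take $s=0$ or $s<T_*$, and $r>0$ with $m_s\ge2r$. For dyadic $\Delta$ we have $m_0-\Gamma(q^\Delta_s)\ge m_s\ge2r$. So the first grid time $t$ with $\Theta(q^\Delta_{t-})<r$ is later than $s$, and all earlier caps are at levels at least $r$. If $t\le T_*+1$, Lemma~\ref{lem:mod} yields
\[
r\le\gamma_+(q^\Delta_{t-}-q^\Delta_s)\le C\omega(t-s).
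\]
Hence $m^\Delta\ge r$ on $[0,s+\delta)$, where $\delta>0$ depends on $r$ but not on $s$ or $\Delta$. It follows that $T_*\ge s+\delta$. This proves $T_*>0$, and it rules out a positive limit of $m_s$ as $s\uparrow T_*$. By monotonicity, $m_t=0$ for $t\ge T_*$.

For $t<T_*$ we have $\Gamma(q^0_t)\le\Gamma(q_t)<m_0$. Since $q^0_t\to1$, the lifetime is finite when $m_0<\Gamma(1)$. If $m_0\ge\Gamma(1)$, then $m_t\ge\gamma_-(1-q_t)$, so $\Lambda_t\ge\gamma_-$ by \eqref{eq:lower}. On $(0,T_*)\times(0,\gamma_-)$, the function $D$ then dominates the solution of the same equation with initial value $D_0$ and zero lateral values. That solution is positive at every finite time, so $m$ cannot tend to zero at a finite $T_*$.
\end{proof}

\section{Regularity of the Free Boundary}\label{sec:FB}

By interior regularity, $D$ is smooth in $\Omega$. There we set
\[
U:=\partial_xD,\qquad u:=-\partial_{xx}D,\qquad F:=-\partial_tD=au .
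\]

\subsection{Bounds on the flux and the density}

\begin{lemma}\label{lem:flux}
For $0<t<T_*$, the function $D$ is smooth up to $x=0$, $u(t,0)=0$, and $\dot q_t=\partial_xF(t,0)>0$. In particular $g(t):=-\dot m_t=\Gamma'(q_t)\dot q_t$ is smooth and positive.
\end{lemma}

\begin{proof}
For $T<T_*$ the strip $(0,T)\times(0,m_T)$ lies in $\Omega$, and $D(t,0)=0$. Boundary regularity gives smoothness, $F(t,0)=0$, and the formula for $\dot q$. The function $F\ge0$ solves $\partial_tF=a\partial_{xx}F$. If $\dot q_t=0$, Hopf's lemma and the strong maximum principle force $F=0$ in the strip up to time $t$. Then $q_t=q_0=0$, contradicting $q_t\ge q^0_t>0$.
\end{proof}

For $t<T_*$ let $\theta_t:=\inf\{s\in[0,t):Y_s\ge\Lambda_{t-s}\}$, with $\inf\varnothing=\infty$. This is the hitting time of the closed set $\{D=m\}$ by $(t-s,Y_s)$. By \eqref{eq:sandwich2} and Proposition~\ref{prop:flow},
\begin{equation}\label{eq:mart}
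D(t-s,Y_s),\ s\le t,\ \text{is a bounded continuous submartingale, and a martingale up to }\theta_t .
\end{equation}

\begin{lemma}\label{lem:bounds}
Let $I\subset(0,T_*)$ be a compact interval and $\ell>0$. Then $\Lambda$ is bounded on $I$, the laws $\mu_t$, $t\in I$, have no atoms in $(0,\infty)$, and $F$ lies between two positive constants on $\{t\in I,\ \ell\le x<\Lambda_t\}$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\Lambda_t$ is finite for $0<t<T_*$.}
Start $Y$ at $x>1$. Let $\rho$ be the minimum of $\theta_t$, $t/2$, and the exit time from $(x-1,x+1)$. Since $\EE_x[(Y_\rho-x)^2]\le\|\sigma\|_\infty^2\EE_x[\rho]$,
\[
\PP_x[\rho<\theta_t]\le(2/t+\|\sigma\|^2_\infty)\,\EE_x[\rho].
\]
By \eqref{eq:sandwich2}, $m-D\le\epsilon(x):=m_0-P_tD_0(x-1)$ on $[0,t]\times[x-1,\infty)$. Now \eqref{eq:mart} gives
\begin{align*}
m_t-D_t(x)&=\EE_x[m_{t-\rho}-D(t-\rho,Y_\rho)]-\EE_x[m_{t-\rho}-m_t]\\
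&\le\epsilon(x)\,\PP_x[\rho<\theta_t]-\EE_x[\rho]\min_{[t/2,t]}g .
\end{align*}
Because $\epsilon(x)\to0$, the right side is non-positive for large $x$.

\emph{Step 2: time differences.}
Choose $0<s_0<s_1<\min I$, and let $0<g_-\le g\le g_+$ on a neighborhood of $[s_0,\max I]$. For small $\delta>0$ set $v(t,x):=(D_t(x)-D_{t+\delta}(x))/\delta\ge0$.

Let $t\in I$ and $s\in[s_0,s_1]$. Apply \eqref{eq:mart} for both $t$ and $t+\delta$ at $\rho=\theta_{t+\delta}\wedge(t-s)$. This gives $v(t,x)\le\EE_x[v(t-\rho,Y_\rho)]$. Wherever $D_{t'+\delta}(y)=m_{t'+\delta}$ we have $v(t',y)\le g_+$. Therefore
\[
v(t,x)\le g_++P_{t-s}v(s,\cdot)(x).
\]
Average over $s$. Since $\int_{s_0}^{s_1}v(s,y)\,ds\le m_0$, the Gaussian bound in Lemma~\ref{lem:free}(ii) yields $v\le C$ on $I\times[0,\infty)$, uniformly in $\delta$.

Stopping instead at $\rho=\theta_t\wedge(t-s_0)$ gives $v(t,x)\ge\EE_x[v(t-\rho,Y_\rho)]$. Wherever $D_{t'}(y)=m_{t'}$ we have $v(t',y)\ge g_-$. So for $x\ge\ell$,
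\[
v(t,x)\ge g_-\PP_x[\theta_t\le t-s_0]\ge g_-\PP_\ell[Y_{t-s_0}\ge\Lambda_{s_0}].
\]
By Step 1, the last expression has a positive lower bound on $I$.

Letting $\delta\downarrow0$ proves the bounds on $F$. The lower bound and $\int u\,dx\le1$ show that $\Lambda$ is bounded on $I$. Finally, applying the upper bound on a slightly larger interval, $-\partial_{xx}D\le-\partial_tD/a\le C$ in distributions. By continuity in time, each $\mu_t$ has a bounded density on $(0,\infty)$.
\end{proof}

\subsection{Smoothness through the quantile function}

\begin{theorem}\label{thm:smooth}
Under Assumption~\ref{ass}, $\Lambda\in C^\infty((0,T_*))$. The density $u$ is smooth on $\{0<t<T_*,\ 0\le x\le\Lambda_t\}$ and satisfies \eqref{eq:FBP}.
\end{theorem}

\begin{proof}
We work locally in the interior of a compact interval $I\subset(0,T_*)$, and take $\ell=\frac12\min_Im$. By Lemma~\ref{lem:bounds} and \eqref{eq:lower}, there is $z_0>0$ with $U(t,\ell)>2z_0$ on $I$. Also, $U(t,\cdot)$ decreases to zero at $\Lambda_t$ with slope between two negative constants. For $0<z\le2z_0$ define the smooth functions $\xi,\Phi,\Pi$ by
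\[
U(t,\xi(t,z))=z,\qquad \Phi:=F(t,\xi),\qquad \Pi:=m_t-D(t,\xi)+z\xi=\int_0^z\xi(t,z')\,dz'.
\]
Then $\xi(t,0+)=\Lambda_t$, and $\partial_{zz}\Pi=-1/u(t,\xi)$ lies between two negative constants. Differentiation gives
\begin{equation}\label{eq:Pi}
\partial_t\Pi=\Phi-g(t),\qquad \Phi=-\frac{a(\partial_z\Pi)}{\partial_{zz}\Pi},\qquad \Pi(t,0)=0.
\end{equation}

\emph{Step 1: the boundary value of $\Phi$.}
The quotient $y:=(\Pi(t+\delta,z)-\Pi(t,z))/\delta$ is bounded uniformly in $\delta$. It is continuous up to $z=0$ and vanishes there. By \eqref{eq:Pi} and the mean value theorem,
\[
\partial_ty=b_2\,\partial_{zz}y+b_1\,\partial_zy+b_0,\qquad c\le b_2\le C,\quad |b_1|+|b_0|\le C.
\]
On $[t_0-h,t_0]\times[0,z_0]$ compare $\pm y$ with $k_1(1-e^{-k_2z})+k_3(t_0-t)^2$. Choose $k_3$ with $k_3h^2\ge\sup|y|$, then $k_2$ with $b_2k_2^2-|b_1|k_2\ge1$, and then $k_1$ large. The barrier is a supersolution that dominates $|y|$ on the parabolic boundary. Hence $|y(t_0,z)|\le k_1k_2z$. Letting $\delta\downarrow0$, we obtain locally in time
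\begin{equation}\label{eq:trace}
|\Phi(t,z)-g(t)|\le Cz .
\end{equation}

\emph{Step 2: bootstrap.}
Differentiating \eqref{eq:Pi} in time, and integrating $\partial_z\xi=-a(\xi)/\Phi$ in $z$, we find
\begin{equation}\label{eq:Phi}
\partial_t\Phi=\frac{\Phi^2}{a(\xi)}\partial_{zz}\Phi+\frac{a'(\xi)\Phi}{a(\xi)}\partial_z\Phi,
\qquad
\int_{\xi(t,z_0)}^{\xi(t,z)}\frac{dx}{a(x)}=\int_z^{z_0}\frac{dz'}{\Phi(t,z')}.
\end{equation}
The first equation is uniformly parabolic with bounded coefficients. By \eqref{eq:trace}, $\Phi$ oscillates by at most $Cz$ on the parabolic cylinder of radius $z/2$ around $(t,z)$. The interior Krylov--Safonov estimate \cite[Ch.~VII]{Lie} then bounds its parabolic $C^\beta$ seminorm on the half cylinder by $Cz^{1-\beta}$, for some $\beta\in(0,1)$. Together with \eqref{eq:trace}, this gives $\Phi\in C^\beta$ up to $z=0$.

Suppose $\Phi$ is in the parabolic class $C^{k+\beta}$ up to $z=0$. Since $\xi(\cdot,z_0)$ is smooth, the second identity in \eqref{eq:Phi} puts $\xi$ in the same class. The coefficients of the first equation are therefore in $C^{k+\beta}$. Local boundary Schauder regularity \cite[Ch.~IV]{LSU}, with the smooth Dirichlet datum $g$, gives $\Phi\in C^{k+2+\beta}$. So $\Phi$ and $\xi$ are smooth up to $z=0$. Thus $\Lambda=\xi(\cdot,0)$ is smooth, and since $\partial_z\xi<0$, $u$ is smooth up to $\Lambda$.

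\emph{Step 3: the equations.}
In $\Omega$ we have $\partial_tu=\partial_{xx}F$. Differentiating $U(t,\Lambda_t)=0$ gives $\partial_xF=-\dot\Lambda_tu$ at the boundary. The identity $\Phi(t,0)=g(t)$ and Lemma~\ref{lem:flux} give the other two conditions.
\end{proof}

\section{Solution of the Mean-Field Control Problem}\label{sec:control}

\subsection{Existence and optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), (ii) and (iv)]
Extend $\sigma$ evenly and drop the indicator in \eqref{eq:state}. The right side of \eqref{eq:reflect} is Lipschitz in $W$ for the uniform norm, so Picard iteration for $W$ gives a pathwise unique strong solution. Stopping it at zero solves \eqref{eq:state} and \eqref{eq:reflect}. Continuity of $m-D$ at $t=0$ gives $\liminf_{t\downarrow0}\Lambda_t\ge\sup\operatorname{supp}\mu_0$. Hence $L_{0+}=0$, the solution is continuous, and $X_s\to X_0$ in $L^1$ as $s\downarrow0$.

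We claim that $X_t\sim\mu_t$. Let $\varphi$ be smooth, zero near $0$ and constant near $\Lambda_t$. By Theorem~\ref{thm:smooth}, the backward problem
\[
\partial_s\psi+a\partial_{xx}\psi=0\ \text{ for }0<x<\Lambda_s,\qquad \psi(s,0)=\partial_x\psi(s,\Lambda_s)=0,\qquad\psi(t,\cdot)=\varphi
\]
has a smooth solution for $s\in(0,t]$. Its derivative $\partial_x\psi$ vanishes at $\Lambda_s$ and satisfies a homogeneous Neumann condition at $0$. The maximum principle gives $|\partial_x\psi|\le\|\varphi'\|_\infty$. By It\^o's formula, $\EE[\psi(s,X_s)]$ does not depend on $s$. By \eqref{eq:FBP} and integration by parts, neither does $\langle\mu_s,\psi(s,\cdot)\rangle$. With $\mathcal W_1$ the Wasserstein distance, it follows that
\[
|\EE[\varphi(X_t)]-\langle\mu_t,\varphi\rangle|\le\|\varphi'\|_\infty\,\mathcal W_1(\mathcal L(X_s),\mu_s).
\]
As $s\downarrow0$, both laws on the right tend to $\mu_0$ weakly and with their means. This proves the claim.

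Consequently $\EE[L_t]=m_0-m_t=\Gamma(q_t)$, so $L$ is admissible. By Lemma~\ref{lem:dom}, any admissible flow satisfies $D_{\nu_t}\le D_t$, and \eqref{eq:mix} gives optimality. If an admissible allocation existed for some $T\ge T_*$, it would have $\nu_T=\delta_0$. Then \eqref{eq:balance} would read $m_0=\Gamma(1)$, contrary to Proposition~\ref{prop:life}. That proposition also gives the remaining assertions in (i) and (ii).

Finally, $V^\Delta_f=\langle\mu^\Delta_T,f\rangle$ by Lemma~\ref{lem:dom}. Use \eqref{eq:rate} for $x\le\Lambda_T$ and \eqref{eq:tail} for larger $x$. This gives $0\le\Db_{\mu^\Delta_T}-\Db_{\mu_T}\le C\omega(\Delta)$, and (iv) follows from \eqref{eq:mix}.
\end{proof}

\subsection{Uniqueness of the control and of the boundary}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Mark the quantities of an optimal allocation with tildes, and set $d:=D-\widetilde D\ge0$. Since $\pi_f\neq0$, the function $\Db_{\mu_T}-\Db_{\widetilde\mu_T}$ cannot be positive on all of $[0,\infty]$.

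\emph{The laws before $T$.}
By \eqref{eq:sub}, $\widetilde D(t-v,Y_v)$ is a bounded submartingale. Sample it at finitely valued stopping times decreasing to $\theta_t\wedge(t-s)$. Using $d\ge0$ and \eqref{eq:mart}, we get
\begin{equation}\label{eq:prop}
d_t(x)\ge\EE_x\bigl[d_s(Y_{t-s});\ \theta_t>t-s\bigr],\qquad 0<s<t\le T.
\end{equation}
Suppose $d_s\not\equiv0$ for some $s\in(0,T)$. As $d_s$ is non-increasing on $[\Lambda_s,\infty)$, it is positive somewhere in $(0,\Lambda_s)$. By \eqref{eq:prop} and the support theorem, $d_t>0$ on $(0,\Lambda_t)$ for all $t\in(s,T]$. Apply \eqref{eq:prop} again from an intermediate time, keeping only paths that stay in $(0,m_T)$. Hopf's lemma shows that $d_T$ has positive slope at zero, that is, $\widetilde q_T>q_T$. Hence $d_T\ge m_T-\widetilde m_T>0$ on $[\Lambda_T,\infty)$. This is the positivity excluded above. So $\widetilde\mu_s=\mu_s$ for $s<T$.

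\emph{The law at $T$.}
We now have $\widetilde X_{T-}\sim\mu_T$ and $\EE[\widetilde L_{T-}]=\Gamma(q_T)$. If $\widetilde L$ jumped at $T$ with positive probability, \eqref{eq:balance} would give $\PP[\widetilde X_T=0<\widetilde X_{T-}]>0$. Since $\widetilde X_T\le\widetilde X_{T-}$, this again gives the excluded positivity. Hence $\widetilde\mu_T=\mu_T$.

\emph{The control.}
By right-continuity, almost surely $\widetilde X_t\le\widetilde X_{t-}\le\Lambda_t$ for all $t\in(0,T]$. Apply It\^o's formula to $\widetilde X^2$ and to $X^2$ on $[s,T]$, $s>0$, and subtract the expectations. The marginals agree, both allocations have mean measure $g\,dt$, and $L$ grows only when $X=\Lambda$. What remains is
\[
\EE\Bigl[2\int_{(s,T]}(\Lambda_t-\widetilde X_{t-})\,d\widetilde L_t+\sum_{s<t\le T}(\widetilde L_t-\widetilde L_{t-})^2\Bigr]=0.
\]
So $\widetilde L$ is continuous and grows only when $\widetilde X=\Lambda$. Skorokhod's lemma gives \eqref{eq:reflect}.
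\end{proof}

\begin{proposition}\label{prop:boundary}
Let $\widetilde\Lambda:(0,T]\to(0,\infty)$ be continuous. If \eqref{eq:reflect} with $\widetilde\Lambda$ in place of $\Lambda$ is admissible on $[0,T]$, then $T<T_*$ and $\widetilde\Lambda=\Lambda$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main}(i) gives $T<T_*$. The reflected process is continuous and $\widetilde\Lambda_t\ge\widetilde m_t\to m_0$ as $t\downarrow0$. So $r:=\inf\widetilde\Lambda>0$; take $w,\lambda$ as in \eqref{eq:w}. By It\^o's formula, the continuous function $\widetilde D$ solves $\partial_t\widetilde D=a\partial_{xx}\widetilde D$ below $\widetilde\Lambda$. Let $d:=D-\widetilde D\ge0$ and $S:=\sup_{t,x}e^{-\lambda t}d_t(x)/w(x)\le1$. Then $\widetilde q_t-q_t\le Se^{\lambda t}$, and for $x\ge\widetilde\Lambda_t$,
\[
d_t(x)\le m_t-\widetilde m_t\le\gamma_+Se^{\lambda t}\le\tfrac12Se^{\lambda t}w(x).
\]
The process $d(t-s,Y_s)$ is a submartingale until $Y_s\ge\widetilde\Lambda_{t-s}$ or $s=t$, and $d_0=0$. Optional stopping and \eqref{eq:w} give $S\le S/2$, so $d=0$. By Theorem~\ref{thm:main}(iii), $d\widetilde L$ is carried by $\{\widetilde X=\Lambda=\widetilde\Lambda\}$. Its mean is $g\,dt$ with $g>0$, so the boundaries agree.
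\end{proof}

\begin{remark}[A critical example]
Take $\sigma\equiv1$ and $\Gamma(q)=\alpha q$, and let $\mu_0$ have density $\alpha^{-1}\sin(x/\alpha)$ on $(0,\pi\alpha/2)$. Then $m_0=\alpha$. Under reflection at the constant level $\pi\alpha/2$, this density is multiplied by $e^{-t/(2\alpha^2)}$, and \eqref{eq:balance} holds. So this reflection is the optimizer, and the best survival probability is exactly $e^{-T/(2\alpha^2)}$.
\end{remark}

\section{Finite Populations}\label{sec:N}

\subsection{The model and its asymptotic optimizer}
Let $X^i=x_i+W^i-L^i$, $i\le N$, satisfy \eqref{eq:state} with deterministic $x_i>0$. The driving noise is an $N$-dimensional Brownian motion in a filtration to which all $L^i$ are adapted. Write $\mu^N_t$ for the empirical law and $D^N_t,m^N_t,q^N_t$ for its truncated moment, mean and atom. Put $R_t:=m^N_0+N^{-1}\sum_iW^i_t$.

A \emph{policy} consists of allocations $(L^i)$ and a stopping time $\eta\in(0,\infty]$, the collapse time, such that
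\[
\frac1N\sum_iL^i_t=\Gamma(q^N_t)\quad\text{for }t<\eta,\qquad X^1_t=\dots=X^N_t=0\quad\text{for }t\ge\eta.
\]
Every policy acts at finitely many times and satisfies $m^N_t\le(R_t-\Gamma(q^N_t))^+$. The \emph{cutoff policy} acts at each default. It caps all reserves at the level that makes $m^N_t=R_t-\Gamma(q^N_t)$ if this number is positive, and it collapses otherwise. Set
\begin{equation}\label{eq:epsN}
\varepsilon_N:=N^{-1/2}+|m^N_0-m_0|+\sup_{x>0}\frac{|D^N_0(x)-D_0(x)|}{x}.
\end{equation}
The supremum is at most the Kolmogorov distance. So $\EE[\varepsilon_N]=O(N^{-1/2})$ if the $x_i$ are sampled independently from a law $\mu_0$ of finite variance.

\begin{theorem}\label{thm:N}
Let Assumption~\ref{ass} hold, $T<T_*$ and $f\in\cF$.
\begin{enumerate}
\item[(i)] Every policy satisfies $\EE\langle\mu^N_T,f\rangle\le V_f+C|f|\varepsilon_N$.
\item[(ii)] The cutoff policy satisfies
\[
\PP[\eta\le T]\le C\varepsilon_N^2,\qquad\EE\sup_{t\le T}|q^N_t-q_t|\le C\varepsilon_N,\qquad\EE\bigl|\langle\mu^N_T,f\rangle-V_f\bigr|\le C|f|\varepsilon_N .
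\]
\item[(iii)] Under the cutoff policy, for each $\varphi\in C_c^\infty((0,T)\times(0,\infty))$,
\[
\EE\Bigl|\frac1N\sum_i\sum_{t\le T}\int_{X^i_t}^{X^i_{t-}}\varphi(t,x)\,dx-\int_0^T\varphi(t,\Lambda_t)\,d\Gamma(q_t)\Bigr|\le C_\varphi\,\varepsilon_N .
\]
\end{enumerate}
\end{theorem}

\subsection{Estimates on the noise}
Consider any allocations that act at finitely many times $s_k$, whether or not they form a policy. Put $J_k:=D^N_{s_k-}-D^N_{s_k}\ge0$ and
\begin{equation}\label{eq:hat}
\Dh_t:=P_tD^N_0-\sum_{s_k\le t}P_{t-s_k}J_k,\qquad Z_t:=D^N_t-\Dh_t,\qquad\zeta_t:=\lim_{x\downarrow0}\frac{Z_t(x)}x .
\end{equation}
The limit exists because $Z_t$ is a finite combination of truncated moments. The function $\Dh$ evolves by the semigroup between the $s_k$ and has the same jumps as $D^N$. So $Z$ is jointly continuous, and by Lemma~\ref{lem:ito},
\begin{equation}\label{eq:Z}
Z_t(x)=\frac1N\sum_i\int_0^tK(t-s,X^i_s,x)\,dW^i_s .
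\end{equation}
Below, $\|\cdot\|_p$ is the norm of $L^p(\PP)$.

\begin{lemma}\label{lem:noise}
Fix $r,T>0$.
\begin{enumerate}
\item[(a)] $\|Z_t(x)\|_2\le xN^{-1/2}$ and $\|\zeta_t\|_2\le N^{-1/2}$.
\item[(b)] $\|\sup_{t\le T,\,x\ge r}|Z_t(x)|/x\|_2\le CN^{-1/2}$.
\item[(c)] If every jump of every $X^i$ lands in $[r,\infty)$ and $N^{-1}\sum_iL^i_T\le\Gamma(1)$, then $\|\sup_{t\le T}|\zeta_t|\|_2\le CN^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The process $1-G(t-s,X^i_s,x)/x$ takes values in $[0,1]$. It is a continuous martingale plus a non-decreasing process. It\^o's formula for its square shows that the martingale has expected quadratic variation at most $1$. These martingales are orthogonal for different $i$, which gives the first bound. Fatou's lemma gives the second.

(b) By Lemma~\ref{lem:free}(ii), for $0<v\le v'\le T$,
\[
|K(v,y,x)-K(v',y,x')|\le C\min\bigl\{1,\ |x-x'|v^{-1/2}+(v'-v)/v\bigr\}.
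\]
Insert this in \eqref{eq:Z}. The Burkholder--Davis--Gundy inequality gives
\[
\EE|Z_t(x)-Z_{t'}(x')|^6\le CN^{-3}(|x-x'|+|t-t'|)^3.
\]
Since $Z_0=0$, Kolmogorov's criterion yields $\EE\sup_{[0,T]\times[j,j+1]}|Z|^6\le CN^{-3}$, uniformly in $j\ge0$. Sum over $j$ with weights $(j\vee r)^{-6}$.

(c) Taking slopes in \eqref{eq:hat} gives $\zeta=A-q^N$, where
\[
A_t:=\langle\mu^N_0,Q(t,\cdot)\rangle+\frac1N\sum_i\sum_{s_k\le t}\bigl[Q(t-s_k,X^i_{s_k})-Q(t-s_k,X^i_{s_k-})\bigr].
\]
Fix $s<t\le T$. For $v\le t$ define
\[
\chi^i_v:=Q(t-v,X^i_v)-Q\bigl((s-v)^+,X^i_{v\wedge s}\bigr)\in[0,1].
\]
Banks move freely below $r$, so almost surely none defaults at $s$ or $t$. It\^o's formula gives $\chi^i=\chi^i_0+M^i+H^i$. Here the $M^i$ are orthogonal continuous martingales, and $H^i$ collects the jumps. Averaging at $v=t$ shows that $\zeta_s-\zeta_t=N^{-1}\sum_iM^i_t$.

By Lemma~\ref{lem:free}(iii), the total variation $|H^i|$ is at most $C(t-s)L^i_T$. So for a large constant $C_0$, the deterministic clock $\phi(t):=\langle\mu^N_0,Q(t,\cdot)\rangle+C_0t$ satisfies
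\begin{equation}\label{eq:clock}
|A_t-A_s|\le\frac1N\sum_i\bigl(\chi^i_0+|H^i|\bigr)\le\delta:=\phi(t)-\phi(s).
\end{equation}
The function $\chi(1-\chi)$ is non-negative and $1$-Lipschitz on $[0,1]$. Applying It\^o's formula to it, we obtain
\[
S:=\frac1N\sum_i\langle M^i\rangle_t\le\delta+\frac1N\sum_i\int_0^t(1-2\chi^i_v)\,dM^i_v .
\]
Hence $\EE[S]\le\delta$, and then $\EE[S^2]\le2\delta^2+2\delta/N$. By the Burkholder--Davis--Gundy inequality,
\[
\EE|\zeta_t-\zeta_s|^4\le CN^{-2}(\delta^2+\delta/N).
\]

The clock is continuous and strictly increasing, with $C_0T\le\phi(T)\le1+C_0T$. Split $[0,T]$ at points $v_j$ into $2^n\in[N,2N)$ intervals of equal $\phi$-length. Dyadic chaining gives
\[
\bigl\|\max_j|\zeta_{v_j}|\bigr\|_4\le C\sum_{l=0}^n2^{l/4}\,2^{-l/2}N^{-1/2}\le CN^{-1/2}.
\]
For $t\in[v_j,v_{j+1}]$, monotonicity of $q^N$ and \eqref{eq:clock} give $\zeta_{v_{j+1}}-C/N\le\zeta_t\le\zeta_{v_j}+C/N$.
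\end{proof}

\subsection{Comparison with the mean-field flow}

\begin{proof}[Proof of Theorem~\ref{thm:N}]
Put $r:=m_T/2$.

\emph{Step 1: arbitrary policies.}
Let $t\le T$ be a grid time of a mesh $\Delta$, and let $x$ be at or above the deterministic level $\kappa_t\ge r$. Then $D^\Delta_t(x)=m_0-\Gamma(q^\Delta_t)>0$ and $D^N_t(x)\le(R_t-\Gamma(q^N_t))^+$. Also $q^\Delta_t-q^N_t=\zeta_t+(\Dh_t-D^\Delta_t)'(0)$. Therefore
\begin{equation}\label{eq:upper}
(\Dh_t-D^\Delta_t)^+(x)\le\gamma_+\bigl((\Dh_t-D^\Delta_t)'(0)\bigr)^++\gamma_+|\zeta_t|+|Z_t(x)|+|R_t-m_0| .
\end{equation}
Apply Lemma~\ref{lem:compare} to $e_t(x):=\|(\Dh_t-D^\Delta_t)^+(x)\|_2$. At the points just described, (B) holds with $\varepsilon=C\varepsilon_N$, by \eqref{eq:upper}, Fatou's lemma and Lemma~\ref{lem:noise}(a). At all other points, (A) follows from $\Dh_t\le P_{t-s}\Dh_s$ and Minkowski's inequality. Letting $\Delta\to0$ and adding $Z$, we get
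\[
\|(D^N_T-D_T)^+(x)\|_2\le C\varepsilon_Nx .
\]
Letting $x\downarrow0$ bounds $\|(q_T-q^N_T)^+\|_2$, and hence $\|(m^N_T-m_T)^+\|_2$, by $C\varepsilon_N$. Now \eqref{eq:tail} with $b=\Lambda_T$ and \eqref{eq:mix} prove (i).

\emph{Step 2: the cutoff stays above $r$.}
Let $\eta_r$ be the first default time at which the cutoff policy would collapse or cap below $r$. Consider the auxiliary system that follows this policy before $\eta_r$ and makes no allocation from $\eta_r$ on. For this system let
\[
\Xi:=\varepsilon_N+\sup_{t\le T}\Bigl(|R_t-m_0|+|\zeta_t|+\sup_{x\ge r}\frac{|Z_t(x)|}x\Bigr).
\]
Lemma~\ref{lem:noise} and Doob's inequality give $\|\Xi\|_2\le C\varepsilon_N$.

Apply Lemma~\ref{lem:compare} path by path to $e:=(D-\Dh)^+$, with the allocation times as the $s_k$. By \eqref{eq:sandwich2}, (A) holds unless $t$ is an allocation time and $x$ is at or above the cap level. In that case $x\ge r$ and $\Dh_t(x)=R_t-\Gamma(q^N_t)-Z_t(x)$, while $D_t(x)\le m_0-\Gamma(q_t)$. Since $q^N_t-q_t\le\partial e_t+|\zeta_t|$, (B) holds with $\varepsilon=C\Xi$. We conclude that
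\begin{equation}\label{eq:low}
D_t(x)-\Dh_t(x)\le C\Xi x,\qquad q^N_t\le q_t+C\Xi,\qquad t\le T.
\end{equation}
In particular $R_t-\Gamma(q^N_t)\ge2r-C\Xi$. A cap level is at least the mean after capping. So there is $c>0$ such that $\eta_r>T$ on $E:=\{\Xi<c\}$. On $E$ the auxiliary and true systems agree up to time $T$, and $\PP[E^c]\le C\varepsilon_N^2$.

\emph{Step 3: two-sided bounds.}
On $E$, inequality \eqref{eq:upper} lets us apply Lemma~\ref{lem:compare} path by path to $(\Dh-D^\Delta)^+$. Let $\Delta\to0$ and combine the result with \eqref{eq:low}. On $E$, for $t\le T$,
\begin{equation}\label{eq:two}
|\Dh_t(x)-D_t(x)|\le C\Xi x,\qquad|q^N_t-q_t|+|m^N_t-m_t|\le C\Xi .
\end{equation}
The first two bounds in (ii) follow. By \eqref{eq:two}, Lemma~\ref{lem:noise}(a) and \eqref{eq:tail},
\[
\sup_{x\in[0,\infty]}\EE\bigl[|\Db_{\mu^N_T}(x)-\Db_{\mu_T}(x)|;\,E\bigr]\le C\varepsilon_N .
\]
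On $E^c$ use $\Db_{\mu^N_T}\le1+R_T$ for the true system. By Cauchy--Schwarz, this event contributes at most $C(1+\varepsilon_N)\PP[E^c]^{1/2}\le C\varepsilon_N$. Formula \eqref{eq:mix} completes (ii).

For (iii), let $\mathcal T:=\partial_x(a\partial_{xx}-\partial_t)$. By \eqref{eq:hat}, the random term in (iii) is $\langle\mathcal T\Dh,\varphi\rangle$. Theorem~\ref{thm:smooth} gives $(a\partial_{xx}-\partial_t)D=g(t)\bone_{\{x>\Lambda_t\}}$, so the deterministic term is $\langle\mathcal TD,\varphi\rangle$. On $E$ they differ by at most $C_\varphi\Xi$, by \eqref{eq:two}. On $E^c$ both are bounded by $\Gamma(1)\|\varphi\|_\infty$.
\end{proof}

\section{Remaining Questions}\label{sec:further}

\paragraph{Drift and common noise.}
Our proofs use that the uncontrolled reserve is a martingale and, in Section~\ref{sec:N}, that the noises are independent. They cover neither a drift nor a common noise.

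\paragraph{The endpoints of the lifetime.}
We have not determined the asymptotics of $\Lambda$ at a finite $T_*$, and our constants are not uniform as $T\uparrow T_*$. The initial trace of $\Lambda$, computed in \cite{GY} under the assumptions made there, is not computed here for general $\sigma$.

\paragraph{Sharp rates.}
Theorems~\ref{thm:main}(iv) and~\ref{thm:N} give upper bounds only. The expected payoff of the finite system may converge faster than its fluctuations.

\appendix
\section{Appendix}
\subsection*{The uncontrolled diffusion}
Before absorption, $Y$ is a time-changed Brownian motion whose clock rate lies between two positive constants. Hence $Y$ is a martingale, $Q(t,y)>0$ for $t>0$, and $Q(t,y)\to1$ as $t\to\infty$. Part (i) below is a form of the classical call--put duality behind Dupire's equation; see the discussion in \cite{AJ}.

\begin{lemma}\label{lem:free}
Fix $r,T>0$.
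\begin{enumerate}
\item[(i)] $\EE_y[Y_t\wedge x]=\EE_x[Y_t\wedge y]$ for all $t,x,y\ge0$.
\item[(ii)] For $0<t\le T$, the transition density on $(0,\infty)$ is at most $Ct^{-1/2}e^{-c(x-y)^2/t}$. For bounded $\varphi$, we have $|\partial_xP_t\varphi|\le Ct^{-1/2}\|\varphi\|_\infty$ and $|\partial_tP_t\varphi|\le Ct^{-1}\|\varphi\|_\infty$.
\item[(iii)] Extended by zero to negative times, $Q$ is smooth with bounded derivatives on $(-\infty,T]\times[r,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $(0,\infty)$, $Y$ has a symmetric transition density $p_t(y,x)$ with respect to its speed measure $dx/a(x)$. Tanaka's formula gives $\EE_y[Y_t\wedge x]=y\wedge x-\int_0^tp_s(y,x)\,ds$, which proves (i). Part (ii) follows from the Gaussian bounds for the Dirichlet Green function and its derivatives \cite[Ch.~IV, \S16]{LSU}, applied to $\varphi-\varphi(0)$. For (iii), $Q(t,y)\to0$ as $t\downarrow0$, locally uniformly in $y>0$. The extension is therefore a bounded solution of $\partial_tQ=a\partial_{yy}Q$ on $\mathbb R\times(0,\infty)$, and interior Schauder estimates apply.
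\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AJ} A.~Alfonsi and B.~Jourdain. General duality for perpetual American options. arXiv:math/0612649.
\bibitem{CHMN} S.~Campbell, N.~Hey, C.~C.~Moallemi and M.~Nutz. Risk-based auto-deleveraging. arXiv:2603.15963, 2026.
\bibitem{CDGP} G.~Carinci, A.~De~Masi, C.~Giardin\`a and E.~Presutti. \emph{Free Boundary Problems in PDEs and Particle Systems}. Springer, 2016.
\bibitem{CCS} X.~Chen, J.~Chadam and D.~Saunders. Higher-order regularity of the free boundary in the inverse first-passage problem. \emph{SIAM J. Math. Anal.} 54, 2022. arXiv:2112.10918.
\bibitem{CRR} C.~Cuchiero, C.~Reisinger and S.~Rigger. Optimal bailout strategies resulting from the drift controlled supercooled Stefan problem. \emph{Ann. Oper. Res.} 336, 2024.
\bibitem{DNS} F.~Delarue, S.~Nadtochiy and M.~Shkolnikov. Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness. \emph{Probab. Math. Phys.} 3, 2022.
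\bibitem{EJ} E.~Ekstr\"om and S.~Janson. The inverse first-passage problem and optimal stopping. \emph{Ann. Appl. Probab.} 26, 2016. arXiv:1508.07827.
\bibitem{GY} Y.~Guo and Q.~Yan. Optimal loss allocation and reflected free boundaries in systemic risk. arXiv:2608.18113, 2026.
\bibitem{HLS} B.~Hambly, S.~Ledger and A.~S{\o}jmark. A McKean--Vlasov equation with positive feedback and blow-ups. \emph{Ann. Appl. Probab.} 29, 2019.
\bibitem{KN} D.~Kinderlehrer and L.~Nirenberg. Regularity in free boundary problems. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 4, 1977.
\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov and N.~N.~Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.
\bibitem{Lie} G.~M.~Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.
\bibitem{TT} W.~Tang and L.-C.~Tsai. Optimal surviving strategy for drifted Brownian motions with absorption. \emph{Ann. Probab.} 46, 2018. arXiv:1512.04493.
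\end{thebibliography}
}

\end{document}
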